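# A Short Convergence Proof for Approximations to Stochastic Programs with Complete Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kall proved in 1974 that the objective function of a stochastic linear program with complete fixed recourse and square integrable data is the limit of its discretizations, provided that the discretized data converge pointwise, are dominated by the original data, and all cost vectors are dual feasible. We give a self-contained proof that uses no bases, no duality theorem and no result of parametric linear programming. One compactness argument yields one inequality, and the theorem follows by dominated convergence. The same inequality gives Kall's error bounds and, for a nonempty bounded solution set, the convergence of the optimal values.

## I. Introduction

The problem under consideration is

$$\min\{c'x+\psi(x)\mid x\in X\},\tag{1}$$

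with a closed convex set $X\subset\mathbb R^n$, a vector $c\in\mathbb R^n$ and the expected recourse cost

$$\psi(x)=\int_\Omega \varphi\big(q(\omega),\,b(\omega)-A(\omega)x\big)\,dP.\tag{2}$$

Here $A$, $b$, $q$ are measurable functions on a probability space $(\Omega,\mathcal F,P)$ with values in $\mathbb R^{m\times n}$, $\mathbb R^m$, $\mathbb R^{\bar n}$. For a fixed $(m\times\bar n)$-matrix $W$,

$$\varphi(q,z)=\inf\{q'y\mid y\ge 0,\ Wy=z\}.\tag{3}$$

Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm. A matrix is normed as the vector of its entries, so that $\|Ax\|\le\|A\|\,\|x\|$. With

$$K=\{q\in\mathbb R^{\bar n}\mid W'u\le q\text{ for some }u\in\mathbb R^m\},$$

the assumptions of Kall [5] read as follows.

A.1) Every $z\in\mathbb R^m$ equals $Wy$ for some $y\ge0$.

A.2) $q(\omega)\in K$ for all $\omega\in\Omega$.

A.3) $A$, $b$ and $q$ are square integrable.

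The main result of [5], Theorem 4 there, states that $\psi$ is recovered in the limit when the data are suitably approximated by simple functions. Its proof draws on three facts:

- $\varphi$ is finite, by the duality theorem.
- $\varphi$ is continuous on $K\times\mathbb R^m$, which is quoted from [4, 10].
- Problem (3) has an optimal basis, which supplies an integrable majorant.

The error bounds of [5] need a second argument, with subgradients and with primal and dual feasible bases. The convergence of the optimal values is taken from [6].

The difficulty lies in the continuity of $\varphi$. It is needed up to the boundary of $K$, where convexity alone does not give it (see Section IV). Continuity of the value of a linear program is surveyed in [12], and local Lipschitz estimates like (9) below are known [7, Proposition 22]. The derivations known to us rest on the theory of polyhedra: duality and basic solutions, the basis decomposition theorem [11], or Hoffman's error bound [2].

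We replace all of this by Lemma 1. Its statement is a familiar consequence of the structure of polyhedra, but it can be proved directly in a few lines. The device of normalizing a sequence and subtracting a multiple of its limit is not ours. Kager [3] applies it to representations of smallest support, to show that finitely generated cones are closed; see also [1, Proposition 2.41] and the related compactness argument in [9]. A representation of smallest support may, however, cost more than the given one. We take instead the shortest representation lying *below* the given one, which is at least as cheap for all $q\in K$ at once.

Our purpose is thus a simpler proof of known theorems. Sections II and III use only compactness in finite dimensions, Schwarz' inequality and dominated convergence.

## II. Convergence

Consider simple functions $(A_\nu,b_\nu,q_\nu)$, $\nu=1,2,\dots$, on $\Omega$ with the properties

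$$(A_\nu,b_\nu,q_\nu)\to(A,b,q)\quad\text{pointwise},\tag{4}$$

$$\|A_\nu\|,\ \|b_\nu\|,\ \|q_\nu\|\le h\quad\text{for one square integrable }h\text{ and all }\nu,\tag{5}$$

$$q_\nu(\omega)\in K\quad\text{for all }\omega\text{ and }\nu.\tag{6}$$

Let $\psi_\nu$ be given by (2) with these data.

In place of (5), Kall requires that $A_\nu,b_\nu,q_\nu$ be pointwise no larger in the $\infty$-norm than $A,b,q$. By A.3) and the equivalence of norms, this implies (5) with $h$ a multiple of $\|A\|+\|b\|+\|q\|$. Hence Theorem 1 below contains [5, Theorem 4].

Under A.2) and A.3) such sequences always exist. Round every entry of $(A,b,q)$ up to the nearest multiple of $1/\nu$, and use the zero triple wherever some entry of $(A,b,q)$ exceeds $\nu$ in modulus. Then (4) and (5) are clear. Condition (6) holds because $K$ contains $0$ and every vector above one of its elements.

**Lemma 1.** For every matrix $W$ there is a constant $\kappa$ such that each $y\ge0$ admits a vector $\hat y$ with

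$$0\le\hat y\le y,\qquad W\hat y=Wy,\qquad\|\hat y\|\le\kappa\|Wy\|.\tag{7}$$

*Proof.* Let $\hat y$ be a shortest vector in the nonempty compact set $\{v\mid 0\le v\le y,\ Wv=Wy\}$. If no $\kappa$ works, there are $y_k\ge0$ with $\|\hat y_k\|>k\|W\hat y_k\|$. After scaling and passing to a subsequence, $\|\hat y_k\|=1$ and $\hat y_k\to d$. Then $d\ge0$, $d\ne0$ and $Wd=0$.

For large $k$ we have $\hat y_k\ge d/2$: in the components where $d$ is positive by convergence, and in the others because $\hat y_k\ge0$. So $\hat y_k-d/2$ lies in the set defining $\hat y_k$ and is shorter than $\hat y_k$, a contradiction. q.e.d.

**Lemma 2.** Assume A.1), and let $\kappa$ be as in Lemma 1. For $p,q\in K$ and $z,w\in\mathbb R^m$,

$$|\varphi(q,z)|\le\kappa\|q\|\,\|z\|,\tag{8}$$

$$|\varphi(p,w)-\varphi(q,z)|\le\kappa\big(\|z\|\,\|p-q\|+\|p\|\,\|w-z\|\big).\tag{9}$$

*Proof.* If $W'u\le q$ and $y\ge0$, then

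$$q'(y-\hat y)\ge u'W(y-\hat y)=0.$$

Hence the infimum (3) may be taken over the compact set

$$Y(z)=\{y\ge0\mid Wy=z,\ \|y\|\le\kappa\|z\|\},$$

which is nonempty by A.1) and Lemma 1. It is therefore attained at some $y\in Y(z)$, and (8) follows.

For this $y$ and any $r\in Y(w-z)$ we have $y+r\ge0$ and $W(y+r)=w$. Thus

$$\varphi(p,w)-\varphi(q,z)\le(p-q)'y+p'r\le\kappa\big(\|z\|\,\|p-q\|+\|p\|\,\|w-z\|\big).$$

If $w=z$ or $p=q$, the last bound is unchanged when $(p,w)$ and $(q,z)$ are exchanged, so (9) holds in these two cases. The triangle inequality through $(p,z)$ gives (9) in general. q.e.d.

By (9), $\varphi$ is continuous on $K\times\mathbb R^m$, so the integrands defining $\psi$ and $\psi_\nu$ are measurable. They are integrable by (8), A.3) and Schwarz' inequality.

**Theorem 1.** Under A.1)–A.3) and (4)–(6), $\psi_\nu(x)\to\psi(x)$ for every $x\in\mathbb R^n$, uniformly on bounded sets.

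*Proof.* Apply (9) with $p=q_\nu$, $z=b-Ax$, $w=b_\nu-A_\nu x$, and integrate. For $\|x\|\le R$ this gives

$$|\psi(x)-\psi_\nu(x)|\le\kappa\int_\Omega\Big[\big(\|b\|+R\|A\|\big)\|q-q_\nu\|+\|q_\nu\|\big(\|b-b_\nu\|+R\|A-A_\nu\|\big)\Big]dP.\tag{10}$$

By (4) the integrand tends to zero pointwise, and the bound (5) extends to $A,b,q$. The integrand is therefore at most $4(1+R)h^2$, and dominated convergence applies. q.e.d.

This completes the proof of the main theorem. Since the convergence is uniform on bounded sets, a standard convexity argument now yields [5, Theorem 5].

**Theorem 2.** In addition to the hypotheses of Theorem 1, let the solution set of (1) be nonempty and bounded. Put $f(x)=c'x+\psi(x)$ and $f_\nu(x)=c'x+\psi_\nu(x)$. Then

a) $\inf_X f_\nu\to\min_X f$;

b) if $x_\nu$ minimizes $f_\nu$ on $X$, every accumulation point of $(x_\nu)$ solves (1).

*Proof.* The function $f$ is Lipschitz continuous by (9) and A.3). Taking convex combinations of feasible vectors in (3) shows that $f_\nu$ is convex.

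Let $x^*$ solve (1), and take a closed ball about $x^*$ with all solutions in its interior. Let $D$ and $S$ be the intersections of $X$ with this ball and with its boundary. On the compact, possibly empty set $S$ we have $f>f(x^*)$. By Theorem 1, also $f_\nu>f_\nu(x^*)$ on $S$ for large $\nu$. Each segment from $x^*$ to a point of $X\setminus D$ meets $S$, so convexity extends this inequality to $X\setminus D$. For large $\nu$ we therefore have $\inf_X f_\nu=\inf_D f_\nu$, which tends to $\inf_D f=f(x^*)$. This proves a).

If $x_\nu\to\bar x$ along a subsequence, then $\bar x\in X$, and along that subsequence $f(\bar x)=\lim f(x_\nu)=\lim f_\nu(x_\nu)=f(x^*)$. q.e.d.

## III. Error Bounds

Conditions (4) and (5) played no part in deriving (10). That inequality thus holds for any simple function $(A_\nu,b_\nu,q_\nu)$ satisfying (6), and Theorem 6, Corollary 1 and Theorem 7 of [5] can be read off from it. Write

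$$\varrho(g)=\Big(\int_\Omega\|g\|^2dP\Big)^{1/2},\qquad\mu(g)=\int_\Omega\|g\|\,dP.$$

**Theorem 3.** Under A.1)–A.3) and (6), for all $x\in\mathbb R^n$,

$$|\psi(x)-\psi_\nu(x)|\le\big[\alpha+\gamma\|x\|\big]\varrho(q-q_\nu)+\delta_\nu\big[\varrho(b-b_\nu)+\|x\|\varrho(A-A_\nu)\big],$$

where $\alpha=\kappa\varrho(b)$, $\gamma=\kappa\varrho(A)$ and $\delta_\nu=\kappa\varrho(q_\nu)$.

*Proof.* Put $R=\|x\|$ in (10) and apply Schwarz' inequality to each of the four products. q.e.d.

**Corollary 1.** For simple recourse, $W=(I,-I)$, Theorem 3 holds with $\kappa=1$.

*Proof.* Given $y\ge0$, let $z^+$ and $z^-$ be the positive and negative parts of $z=Wy$. Then $\hat y=(z^+,z^-)$ satisfies (7) with $\|\hat y\|=\|z\|$. q.e.d.

**Theorem 4.** Assume A.1), let $q_\nu=q\in K$ be constant, and let $A$ and $b$ be merely integrable. Then for all $x\in\mathbb R^n$,

$$|\psi(x)-\psi_\nu(x)|\le\kappa\|q\|\big[\mu(b-b_\nu)+\|x\|\mu(A-A_\nu)\big].$$

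*Proof.* The integrals exist by (8), so (10) remains valid. With $R=\|x\|$ it is the assertion. q.e.d.

## IV. Final Remarks

The constants constructed in [5] involve only those bases of $W$ that are feasible for the data, so they may be smaller than the ones in Theorem 3. Our argument recovers them once the standard facts on bases [8] are admitted. These facts are needed for this comparison only.

Every feasible point of (3) is a convex combination of basic feasible solutions plus a vector $d\ge0$ with $Wd=0$. For the shortest vector $\hat y$ in the proof of Lemma 1, necessarily $d=0$. Hence the factor $\kappa\|z\|$ in (9) may be replaced by the largest $\|B^{-1}z\|$ over the bases $B$ with $B^{-1}z\ge0$. Next, take for $r$ the solution belonging to a basis that is primal and dual feasible for $(p,w-z)$. This replaces $\kappa\|p\|$ by the largest $\|(B')^{-1}p_B\|$ over the bases dual feasible for $p$, where $p_B$ denotes the basic part of $p$. The result is inequality (12) of [5]. In particular $\kappa=\max_B\|B^{-1}\|$ is admissible. We do not claim that the constants become easier to compute.

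The proof uses the polyhedral nature of the constraint $y\ge0$ at a single point, namely the inequality $\hat y_k\ge d/2$. Some such step is unavoidable. To see this, replace the orthant by the closed convex cone

$$C=\{y\in\mathbb R^4\mid y_1,y_2,y_4\ge0,\ y_3^2\le y_1y_2\},$$

and let $Wy=y_1-y_4$ and $p_t=(0,t^2,-2t,1)'$ for $t\ge0$. Then $WC=\mathbb R$ and $p_t'y\ge-Wy$ on $C$, so the analogues of A.1) and A.2) hold. For $z=1$ and $t>0$ the optimal value is $-1$, attained at $(1,t^{-2},t^{-1},0)'$. For $t=0$ it is $0$. Thus Theorem 1 fails for this cone even with deterministic data.

## References

1. Bonnans, J. F., Shapiro, A.: Perturbation Analysis of Optimization Problems. New York: Springer 2000
2. Hoffman, A. J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
3. Kager, W.: A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678 (2022)
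4. Kall, P.: Qualitative Aussagen zu einigen Problemen der stochastischen Programmierung. Z. Wahrscheinlichkeitstheorie **6**, 246–272 (1966)
5. Kall, P.: Approximations to stochastic programs with complete fixed recourse. Numer. Math. **22**, 333–339 (1974)
6. Kosmol, P.: Algorithmen zur konvexen Optimierung. OR-Verfahren **18**, 176–186 (1974)
7. Römisch, W.: Stability of stochastic programming problems. In: Ruszczyński, A., Shapiro, A. (eds.), Stochastic Programming. Handbooks in Operations Research and Management Science **10**, 483–554. Amsterdam: Elsevier 2003
8. Schrijver, A.: Theory of Linear and Integer Programming. Chichester: Wiley 1986
9. Stewart, G. W.: On scaled projections and pseudoinverses. Linear Algebra Appl. **112**, 189–193 (1989)
10. Walkup, D. W., Wets, R. J.-B.: Stochastic programs with recourse. SIAM J. Appl. Math. **15**, 1299–1314 (1967)
11. Walkup, D. W., Wets, R. J.-B.: Lifting projections of convex polyhedra. Pacific J. Math. **28**, 465–475 (1969)
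12. Wets, R. J.-B.: On the continuity of the value of a linear program and of related polyhedral-valued multifunctions. Math. Programming Study **24**, 14–29 (1985)
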